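# Optimal Scaling Laws for Retrieval-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval-based model can be improved by storing more examples, by retrieving more of them for each input, or by adding trained parameters to its retriever or its reader. Experiments show that these resources can replace one another. We determine the exchange rates for classification with a $\beta$-smooth scorer, margin exponent $\alpha$, and a decision boundary of dimension $b$. With $n$ training examples, $k$ retrieved examples, $p$ trained bits in the retriever and $q$ trained bits in the reader, the minimax error has the exact order
$$
n^{-\frac{\alpha\beta}{\alpha\beta+b}}+\min\Big\{q^{-\frac{\alpha\beta}{b}},\ \big(n^{\alpha}k^{b}p^{\alpha(\beta-1)}\big)^{-\frac1{\alpha+b}}\Big\}.
$$
The lower bound covers every similarity function, reader and training algorithm. Retrieving $k$ examples thus divides the required model size by $k^{b/(\alpha(\beta-1))}$, provided that the parameters are in the retriever. Parameters in the reader improve the rate only once they are numerous enough to make retrieval unnecessary. Until then, local learning on top of a small global representation is optimal. Under bounded label noise, the same law holds up to a logarithmic factor once $k$ is at least logarithmic in $n$, and no polynomial gain from retrieval is possible below that order.

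## 1 Introduction

A learning system can compress its training data into parameters, or it can keep the data and consult a few examples whenever it makes a prediction. Retrieval-based models do both. A *retriever* ranks the stored examples by their similarity to the input, and a *reader* turns the input and the top-ranked examples into a prediction. Such models can match much larger parametric models (Borgeaud et al., 2022), and empirical scaling laws show that the benefit of retrieval interacts with model size (Singh et al., 2026).

Basu, Rawat and Zaheer (2022) proposed an explanation. A task that is complex as a whole may be simple near each input, so a small model fitted to the retrieved examples can be accurate. They proved risk bounds for this *local empirical risk minimization* (local ERM), studied its combination with a globally learned representation, and analyzed kernel readers trained end to end. These are upper bounds for particular methods. They leave open how small the model can become, what the global representation contributes, and whether an end-to-end reader can do better than local learning. We therefore ask: *How many parameters is a retrieved example worth, and where should the remaining parameters go?*

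We answer this question for binary classification (Sec. 2). As in their work, the labels come from a scorer that satisfies a margin condition, with exponent $\alpha$. We allow the scorer any smoothness $\beta\ge1$, and we assume that the decision boundary has dimension $b$. Suppose that a model has $n$ training examples, retrieves $k$ examples per input, and holds $p$ trained bits in its retriever and $q$ in its reader. We prove that its best achievable worst-case error is, up to constant factors,
$$
\Psi(n,k,p,q):=\underbrace{n^{-\frac{\alpha\beta}{\alpha\beta+b}}}_{\text{statistical limit}}+\min\Big\{\underbrace{q^{-\frac{\alpha\beta}{b}}}_{\text{reader alone}},\ \underbrace{\big(n^{\alpha}k^{b}p^{\alpha(\beta-1)}\big)^{-\frac1{\alpha+b}}}_{\text{retrieval}}\Big\}. \tag{1}
$$

The product in the last term comes from a division of labor (Sec. 3). The retriever only has to know the *direction* of the decision boundary. It can then retrieve from a thin region parallel to the boundary, and the retrieved labels supply the *position* of the boundary. A reader with no trained parameters is enough to read off that position.

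The matching lower bound (Sec. 4) must allow for parameters that memorize parts of the data store, and for retrievers that look far from the input. It rests on a direct product lemma for top-$k$ retrieval. If the boundary has many independently oriented pieces, then a fixed retriever is exponentially unlikely to find informative examples on most of them. This probability is small enough for a union bound over all parameter values.

Our contributions are: 1) the exact minimax rate (1), jointly in all four resources; 2) a proof that local learning with a global representation is optimal among all retrieval-based models whenever retrieval improves the rate; 3) a polynomial separation between trained and frozen retrievers; and 4) an extension to noisy labels, where the threshold for the number of retrieved examples is logarithmic.

## 2 Problem setup

We describe the classification task, the data distributions and the models in turn. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the parameters $\alpha,\beta,d,L$ introduced below. The same holds for constants named $c$ or $C$. Logarithms are natural.

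### 2.1 Binary classification

Let $\mathcal X=[0,1)^d$ and $\mathcal Y=\{-1,+1\}$. The training set $\mathcal S=((x_i,y_i))_{i\le n}$ consists of $n\ge2$ independent draws from a distribution $\mathsf D$ with input marginal $\mu$. Until Sec. 5, labels are generated by a scorer $f:[0,1]^d\to\mathbb R$, so that $Y=y^*(X)$ with $y^*=\operatorname{sign}f$. The error of a classifier $F$ is
$$
\operatorname{err}(F)=\mu\{x:F(x)\ne y^*(x)\}.
$$

### 2.2 Data distributions with a smooth decision boundary

A *dyadic number* is one of $1,\frac12,\frac14,\dots$. For dyadic $h$, the *dyadic cubes of side $h$* form the usual partition of $\mathcal X$ into half-open cubes. A cube is *mixed* if both values of $y^*$ have positive $\mu$-measure in it.

Fix $\alpha>0$, $\beta\ge1$, an integer $1\le b\le d-1$, and $L\ge1$. Put $\ell=\lceil\beta\rceil-1$.

**Assumption 2.1.** The scorer and the marginal satisfy the following conditions.

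1. *Smoothness.* The derivatives of $f$ of order at most $\ell$ are bounded by $L$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.
2. *Weak margin.* $\mu\{|f|\le t\}\le Lt^\alpha$ for all $t\ge0$.
3. *Boundary dimension.* For every dyadic $h$, at most $Lh^{-b}$ dyadic cubes of side $h$ are mixed.

Let $\mathcal D$ be the class of such distributions. For $\beta=1$, the first two conditions are the Lipschitz and weak margin conditions of Basu et al. (2022). The third is a box-counting condition in the style of Scott and Nowak (2006). For example, it holds with $b=d-1$ when the zero set of $f$ is a Lipschitz graph.

These distributions are locally simple. Let $\mathcal F^{\rm loc}$ consist of the signs of polynomials of degree at most $\ell$. By Taylor's theorem, on each cube of side $h$ some member of $\mathcal F^{\rm loc}$ agrees with $y^*$ outside $\{|f|\le Ch^\beta\}$.

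### 2.3 Retrieval-based classification model

**Definition 2.2.** A *$(k,p,q)$-model* consists of:

- a store size $1\le n_0\le n$, the *store* being the first $n_0$ training examples;
- dissimilarities $\rho_\theta:\mathcal X\times\mathcal X\to\mathbb R$, indexed by $\theta\in\{0,1\}^p$;
- readers $\psi_{\theta,\omega}:\mathcal X\times(\mathcal X\times\mathcal Y)^\star\to\mathcal Y$, indexed by $\theta$ and by $\omega\in\{0,1\}^q$;
- a training algorithm that maps $\mathcal S$ to $(\theta,\omega)$.

Given $x$, the model retrieves the ordered list $\mathcal R^x$ of the $\min\{k,n_0\}$ stored examples with the smallest values of $\rho_\theta(x,x_i)$, breaking ties by index. It predicts $\hat F(x)=\psi_{\theta,\omega}(x,\mathcal R^x)$.

All of these maps may be arbitrary measurable functions. They may depend on $n,k,p,q$, on the class $\mathcal D$, and on a shared random seed. In particular, $\rho_\theta$ need not be a metric, the reader can use the retriever's parameters, and weights fixed independently of the task are free. Our object of study is
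$$
\mathcal E(n,k,p,q)=\inf_{(k,p,q)\text{-models}}\ \sup_{\mathsf D\in\mathcal D}\ \mathbb E\operatorname{err}(\hat F).
$$
We take $k,p,q\ge1$. Our constructions use no retriever bits when $p=1$ and no reader bits when $q=1$, so these values also describe frozen components. We write
$$
h_*=n^{-1/(\alpha\beta+b)},\qquad p_*=h_*^{-b}=n^{b/(\alpha\beta+b)}.
$$
The statistical limit in (1) equals $h_*^{\alpha\beta}=p_*/n$.

## 3 Local learning with a trained retriever

We first fix the local learner. The following lemma uses the one-inclusion rule of Haussler, Littlestone and Warmuth (1994) to avoid a logarithmic factor. Bounds of this form are known (Asilis, Høgsgaard and Velegkas, 2025), and we include a short proof for completeness.

**Lemma 3.1.** *There is a learning rule with the following two properties.*

1. *If it receives at least one example and all labels agree, it predicts that label.*
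2. *Given $j\ge0$ independent examples from any distribution with deterministic labels, its expected error is $\lesssim\nu+1/(j+1)$, where $\nu$ is the infimum of the error over $\mathcal F^{\rm loc}$.*

*ERM over $\mathcal F^{\rm loc}$, with ties resolved in favor of constants, has both properties with $\log(j+2)/(j+1)$ in place of $1/(j+1)$.*

### 3.1 Error bound for a given representation

Fix a dyadic number $h$, a width $\tau>0$ and a function $g:\mathcal X\to\mathbb R$. One should think of $g$ as the score of a small global model. Let $I(x)=\lfloor g(x)/\tau\rfloor$. Let $\operatorname{side}(x,x')$ be the side of the smallest dyadic cube of side at least $h$ that contains both points. We retrieve with
$$
\rho_g(x,x')=\frac{\operatorname{side}(x,x')}{h}+\frac{|I(x)-I(x')|}{1+|I(x)-I(x')|}. \tag{2}
$$
This ranks examples first by coarse position and then by the score $g$. A *bucket* is the set of points in one cube of side $h$ that share a value of $I$. The points closest to $x$ are those in its own bucket.

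The reader keeps the retrieved examples that are tied for the smallest dissimilarity, and applies the rule of Lem. 3.1 to them. It has no trained parameters. Denote the resulting classifier by $\hat F_g$.

**Lemma 3.2.** *Let $\mathsf D\in\mathcal D$. Suppose that $g$ is independent of the store, and that $f-g$ varies by at most $\tau$ on every mixed cube of side $h$. Then*
$$
\mathbb E\operatorname{err}(\hat F_g)\ \lesssim\ \underbrace{h^{-b}/n_0}_{\text{finite store}}+\underbrace{\tau^\alpha/k}_{\text{finite retrieved set}}+\underbrace{h^{\alpha\beta}}_{\text{local approximation}}. \tag{3}
$$

Only the *variation* of $f-g$ within a small cube enters this bound. The function $g$ may be a poor classifier, since the retrieved labels correct a local offset of any size.

### 3.2 Learning the representation with $p$ bits

**Lemma 3.3.** *There is $C_0\ge2$ such that, for each dyadic $H$, some family $\mathcal G_H$ of at most $2^{C_0H^{-b}}$ functions has the following property. For every $\mathsf D\in\mathcal D$ there is $g\in\mathcal G_H$ such that:*

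- *on each mixed cube of side $H$, the function $f-g$ is bounded by $CH^\beta$ and is $CH^{\beta-1}$-Lipschitz;*
- *outside these cubes, $g=y^*$ holds $\mu$-almost everywhere.*

With $p$ bits we can take $H\asymp p^{-1/b}$, and Lem. 3.2 applies with $\tau\asymp hH^{\beta-1}$. We train end to end: half of the data forms the store, and we select the $g\in\mathcal G_H$ for which $\hat F_g$ makes the fewest mistakes on the other half. Optimizing $h$ gives the retrieval term in (1). The term in $q$ is attained by a model that ignores retrieval.

**Theorem 3.4.** *For all $n\ge2$ and $k,p,q\ge1$,*
$$
\mathcal E(n,k,p,q)\lesssim\Psi(n,k,p,q).
$$
*With local ERM as the local learner, the same construction has error $\lesssim\Psi(n,k,p,q)\log(k+2)$.*

The proofs for this section are in Appendix B.

## 4 Lower bound for end-to-end models

We now show that no choice of retriever, reader or training algorithm improves on Thm. 3.4.

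**Theorem 4.1 (Scaling law).** *There is $L_0=L_0(\alpha,\beta,d)$ such that, for $L\ge L_0$, $n\ge2$ and $k,p,q\ge1$,*
$$
\mathcal E(n,k,p,q)\ \asymp\ n^{-\frac{\alpha\beta}{\alpha\beta+b}}+\min\Big\{q^{-\frac{\alpha\beta}{b}},\ \big(n^{\alpha}k^{b}p^{\alpha(\beta-1)}\big)^{-\frac1{\alpha+b}}\Big\}.
$$

The proof is in Appendix C. Its hard distributions have two scales. At the coarse scale, the boundary has about $p$ pieces with independent slopes, which exhaust the retriever's parameters. At the fine scale, a thin layer around the boundary carries about $p+q$ independent signs, which exhaust the reader's parameters. A retriever that does not know a slope fills its $k$ slots with examples from outside the layer, and their labels carry no information about the signs.

**Implications of the scaling law.** The theorem answers the questions raised in Sec. 1.

*The exchange rate.* For $\beta>1$, a model can reach the statistical limit, up to a constant factor, if and only if
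$$
q\gtrsim p_*\qquad\text{or}\qquad p\cdot k^{\frac{b}{\alpha(\beta-1)}}\gtrsim p_*. \tag{4}
$$
For instance, when $\alpha=1$ and $\beta=2$, the condition on the retriever is $pk^b\gtrsim p_*$. The higher the dimension of the boundary, the more parameters a retrieved example is worth.

*Where the parameters should go.* With a frozen retriever, (1) is the better of a purely parametric rate and a purely nonparametric rate. A trained retriever can be polynomially better than both. Take $\alpha=b=1$, $\beta=2$, $k\asymp n^{1/6}$, and a budget of $n^{1/6}$ bits. The term for the reader alone is $n^{-1/3}$. Adding a frozen retriever gives error $n^{-7/12}$. Moving the bits into the retriever gives $n^{-2/3}$, which is the statistical limit.

*Optimality of local learning.* Whenever the retrieval term attains the minimum in (1), the parameter-free local learner of Sec. 3 is optimal up to a constant. Local ERM is optimal up to a factor $\log(k+2)$. This holds against all readers on the extended feature space, including kernel machines and Transformers.

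*The role of smoothness.* For $\beta=1$, one retrieved example and no trained parameters already reach the statistical limit. The trade-off is therefore invisible under a Lipschitz assumption alone.

## 5 Classification with noisy labels

Let $\mathcal E^{\rm noisy}$ be the minimax value of $\mathbb E\operatorname{err}(\hat F)$ when Assumption 2.1 holds and the labels only satisfy $\mathbb P(Y\ne y^*(X)\mid X)\le1/4$. In this setting $\operatorname{err}$ is within a factor of two of the excess misclassification risk.

**Theorem 5.1.** *Under the conditions of Thm. 4.1,*
$$
\mathcal E^{\rm noisy}(n,k,p,q)\gtrsim\Psi(n,k,p,q)+2^{-k(1+\alpha\beta/b)}(p+q)^{-\alpha\beta/b}.
$$
*If $k\ge8\log n$, then $\mathcal E^{\rm noisy}(n,k,p,q)\lesssim\Psi(n,k,p,q)\log n$.*

The proof is in Appendix D. Basu et al. (2022) observed that their bound for kernel readers needs a retrieved set of at least logarithmic size. Thms. 4.1 and 5.1 show when a requirement of this kind is intrinsic. Without noise, one retrieved example can improve on the parametric rate $(p+q)^{-\alpha\beta/b}$ by a power of $n$. With noise, every model that does so must retrieve $\Omega(\log n)$ examples.

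## 6 Related work and discussion

**Theory of retrieval-based models.** The closest work is Basu et al. (2022), from which we take the setting and the idea of combining a global representation with local learning. Basu et al. (2024) give excess risk upper bounds for a jointly trained retriever and predictor over an external corpus, and discuss how the two capacities trade off in those bounds. Zhu et al. (2026) bound the risk of a vote over retrieved examples in terms of corpus and context size, for a fixed metric, and prove a lower bound on the cost of posterior drift. Houliston et al. (2025) show that a lookup tool removes the linear parameter cost of recalling facts that are present in a database. Backurs, Blum and Gupta (2020) bound the number of labels needed to predict at a single point. We know of no earlier matching bounds that involve store size, retrieved examples and trained parameters together.

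**Nonparametric classification and learned metrics.** Without resource constraints, rates for smooth boundaries and margin conditions are classical (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007). The first term of (1) follows from their methods. The term in $q$ is a metric entropy rate, and Lem. 3.3 uses a coding argument in the manner of Kolmogorov and Tikhomirov (1959). Zhu and Lafferty (2018) study minimax estimation with a bit budget and no retrieval. Stretching neighborhoods along the decision boundary goes back to Short and Fukunaga (1981) and Hastie and Tibshirani (1996). What is new here is the retrieval term, its optimality, and the fact that it combines with $q$ only through a minimum.

**Lower bounds with advice.** Trained parameters act as advice to an algorithm that makes few queries, as in Yao (1990). Removing advice through an exponentially small success probability on many instances is a standard strategy (see Chung et al., 2020). Our contribution is such a bound for top-$k$ retrieval from a random sample, where the unknown task also determines which inputs get stored.

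**Conclusion and future directions.** For smooth decision boundaries, retrieved examples replace retriever parameters at an exact polynomial rate, and local learning attains that rate. The results have several limits. They concern binary labels and one round of retrieval by input similarity, so they do not cover repeated retrieval or rankings that inspect stored labels. Our training procedure is an exhaustive search that knows the parameters of $\mathcal D$, and the constants depend on the dimension. Finally, the proof of Thm. 3.4 also works for $b=d$, where the boundary condition is vacuous, but we do not claim tightness there.

## A Preliminaries

**Fact A.1** (Haussler et al., 1994). Let $V$ be finite and let $\mathcal C\subseteq\{\pm1\}^V$ have VC dimension $v$. The graph on $\mathcal C$ that joins labelings differing in one coordinate has an orientation with all out-degrees at most $v$.

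**Fact A.2** (Barbour and Hall, 1984). The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$.

**Fact A.3** (Relative deviations; a consequence of Boucheron et al., 2005, Thm. 5.1). Consider a class of sets with growth function $\Pi$, and let $P_j$ be the empirical measure of $j$ independent draws from $P$. With probability at least $1-\delta$, every set $A$ in the class satisfies
$$
|P_j(A)-P(A)|\le\tfrac14P(A)+\tfrac Cj\log\big(2\Pi(2j)/\delta\big).
$$

We use Fact A.3 as follows. Take $j$ examples with label noise at most $1/4$, and a class of classifiers with growth function $\Pi$. Let $\Delta(F)$ be the number of mistakes of $F$ on the examples minus that of $y^*$. Apply the fact to the sets $\{F\ne y^*,Y=y^*\}$ and $\{F\ne y^*,Y\ne y^*\}$. Their probabilities sum to $\operatorname{err}(F)$, and the first exceeds the second by at least $\operatorname{err}(F)/2$. Hence, with probability at least $1-\delta$, all $F$ in the class satisfy
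$$
\tfrac j4\operatorname{err}(F)-\lambda\le\Delta(F)\le\tfrac{5j}4\operatorname{err}(F)+\lambda,\qquad\lambda=C\log\big(2\Pi(2j)/\delta\big). \tag{5}
$$
On this event, ERM has error at most $5\inf_F\operatorname{err}(F)+8\lambda/j$. Integrating over $\delta$ gives
$$
\mathbb E\operatorname{err}(\mathrm{ERM})\lesssim\inf_F\operatorname{err}(F)+\frac{\log(2\Pi(2j))}{j}. \tag{6}
$$

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

The claim about ERM follows from (6) and Sauer's lemma, since $\mathcal F^{\rm loc}$ has VC dimension at most $D=\binom{d+\ell}{d}$.

For the first claim, let $V$ be the set of distinct points among the $j$ inputs and the query. Let $\mathcal C_i\subseteq\{\pm1\}^V$ consist of the labelings within Hamming distance $i$ of $\mathcal F^{\rm loc}|_V$. If $\mathcal C_i$ shatters $v\ge D+i$ points, Sauer's lemma gives
$$
2^v\le\binom v{\le D}\binom v{\le i}\le\binom{2v}{\le D+i}\le\Big(\frac{2ev}{D+i}\Big)^{D+i}.
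$$
This forces $v\le5(D+i)$.

Orient each $\mathcal C_i$ by Fact A.1, in a way that depends only on $V$. Then orient each edge of the whole cube $\{\pm1\}^V$ as in the first $\mathcal C_i$ that contains both endpoints. At a labeling whose distance from $\mathcal C_0$ is $i$, every edge is oriented as in $\mathcal C_i$ or $\mathcal C_{i+1}$. Its out-degree is therefore at most $10(D+i+1)$.

The rule is as follows. If $j\ge1$ and all given labels agree, predict that label. If the query equals a given input, copy its label. Otherwise, the given labels determine an edge of the cube, and we predict according to its head.

Among $j+1$ examples, the number of leave-one-out mistakes is at most the out-degree of the true labeling, plus two for the first case. The expected distance of the true labeling from $\mathcal C_0$ is at most $(j+1)\nu$. By exchangeability, the expected error is at most $10\nu+(10D+12)/(j+1)$. ∎

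### B.2 Proof of Lemma 3.2

**Central buckets.** For a mixed cube $Q$ of side $h$, choose $c_Q$ with $|f-g-c_Q|\le\tau$ on $Q$. Call its bucket with index $i$ *central* if $|i\tau+c_Q|\le2\tau$. There are at most five central buckets in $Q$, and $|f|\le4\tau$ on them. On the *upper part* of $Q$, where $I(x)\tau+c_Q>2\tau$, we have $f>0$. On the *lower part*, where $I(x)\tau+c_Q<-2\tau$, we have $f<0$.

**Queries outside the central buckets.** Call a query $x$ *$m$-safe* if $n_0\ge m$ and every stored input at least as close to $x$ as its $m$-th nearest has the same value of $y^*$ as $x$. We claim that
$$
\mathbb P(X\text{ lies in no central bucket and is not }m\text{-safe})\lesssim mh^{-b}/n_0. \tag{7}
$$

First suppose that the cube of side $h$ containing $X$ is not mixed. Then $X$ lies in a maximal non-mixed dyadic cube $Q$ of side at least $h$. Each such cube is the root or has a mixed parent, so there are $\lesssim h^{-b}$ of them. Under (2), all points of $Q$ are closer to $X$ than all points outside $Q$. Thus $X$ is almost surely $m$-safe if $Q$ holds at least $m$ stored inputs. Among the query and the stored inputs, at most $m$ points lie in $Q$ and have fewer than $m$ others in $Q$. By exchangeability, $Q$ contributes at most $m/(n_0+1)$ to (7).

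Next suppose that $X$ lies in the upper part $U$ of a mixed cube of side $h$. Every point of $U$ with index at most $I(X)$ is strictly closer to $X$ than every point outside $U$. Thus $X$ is $m$-safe if at least $m$ stored inputs are of this kind. Among the $n_0+1$ points, at most $m$ lie in $U$ and have fewer than $m$ others in $U$ with an index no larger than their own. So $U$ also contributes at most $m/(n_0+1)$. Lower parts are symmetric, and (7) follows.

The reader is correct on every $1$-safe query, by the first property in Lem. 3.1.

**Queries in central buckets.** Let $B$ be a central bucket of positive mass, holding $N_B$ stored examples. Let $\nu_B$ be the infimum of the error over $\mathcal F^{\rm loc}$ under $\mathsf D$ conditioned on $B$. If $N_B\ge1$, the reader uses the first $\min\{k,N_B\}$ examples in $B$. Given $N_B$, these are independent draws from the conditioned distribution. The conditional error is therefore $\lesssim\nu_B+1/k+1/(N_B+1)$, and this bound is trivial when $N_B=0$.

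Since $\mathbb E[1/(N_B+1)]\le1/(n_0\mu(B))$, the bucket contributes at most a constant times
$$
\mu\big(B\cap\{|f|\le Ch^\beta\}\big)+\frac{\mu(B)}k+\frac1{n_0}.
$$
There are $\lesssim h^{-b}$ central buckets, all contained in $\{|f|\le4\tau\}$. Summing and applying the margin condition gives (3). ∎

### B.3 Proof of Lemma 3.3

For a dyadic cube $Q$ with side $h'$ and corner $x_Q$, write the degree-$\ell$ Taylor polynomial of $f$ at $x_Q$ as
$$
(h')^\beta\sum_{|a|\le\ell}c_a\Big(\frac{x-x_Q}{h'}\Big)^a.
$$
Obtain $g_Q$ by rounding every $c_a$ to an integer. By Taylor's theorem, $f-g_Q$ is bounded by $C(h')^\beta$ on $Q$ and is $C(h')^{\beta-1}$-Lipschitz there.

If $Q'$ is the parent of $Q$, then $|g_Q-g_{Q'}|\lesssim(h')^\beta$ on $Q$. All norms on polynomials of degree at most $\ell$ are equivalent. So, given $g_{Q'}$, only $O(1)$ integer vectors are possible for $g_Q$. There are also only $O(1)$ possibilities at the root.

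The mixed cubes of side at least $H$ form a tree with $\lesssim H^{-b}$ nodes. At each node, record its polynomial. At each node of side larger than $H$, also record which children are mixed, and the labels of the other children. This takes $O(1)$ bits per node. (If the root is not mixed, record its label.) Define $g$ by the recorded polynomials on the mixed cubes of side $H$, and by the recorded labels elsewhere. ∎

### B.4 Proof of Theorem 3.4

Put $p'=\min\{p,p_*\}$. If $p'\ge C_0$, let $H$ be the smallest dyadic number with $C_0H^{-b}\le p'$, and use the family $\mathcal G_H$. Otherwise, let $H=1$ and use the single function $g=0$. In both cases $H^{-b}\asymp p'$ and $H\ge h_*$. Moreover, some member $g$ of the family makes $f-g$ Lipschitz with constant $CH^{\beta-1}$ on every mixed cube of side $H$.

Let $h$ be the largest dyadic number with
$$
h\le\min\Big\{h_*,\ \Big(\frac{k}{nH^{\alpha(\beta-1)}}\Big)^{1/(\alpha+b)}\Big\}.
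$$
Since $h\le H$, Lem. 3.2 applies to this $g$ with $\tau=C\sqrt d\,hH^{\beta-1}$ and $n_0=\lfloor n/2\rfloor$. By the choice of $h$, all three terms in (3) are $\lesssim h^{-b}/n$.

Given the store, training selects among at most $2^{p'}$ fixed classifiers using at least $n/2$ fresh examples. By (6), the expected error is at most a constant times
$$
\frac{h^{-b}}n+\frac{p'}n\lesssim\frac{p_*}n+\big(n^\alpha k^b(p')^{\alpha(\beta-1)}\big)^{-1/(\alpha+b)}.
$$
If $p'=p_*$, the last term is at most $p_*/n$. So we may replace $p'$ by $p$.

For the other branch of the minimum, put $q'=\min\{q,p_*\}$. If $q'<C_0$, the desired bound is trivial. Otherwise choose $H$ from $q'$ as above, and run ERM over $\{\operatorname{sign}g:g\in\mathcal G_H\}$, ignoring retrieval. One of these classifiers errs only where $|f|\le CH^\beta$. By (6), the expected error is $\lesssim H^{\alpha\beta}+q'/n\lesssim q^{-\alpha\beta/b}+p_*/n$.

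Use whichever model has the smaller bound. With local ERM, (3) grows by at most a factor $O(\log(k+2))$. ∎

## C Proofs for Section 4

We bound the average error under a prior, so we may fix the model's random seed. We may also assume $d=b+1$: in higher dimension, set the extra input coordinates to zero and let $f$ ignore them.

Write $x=(u,v)$ with $u\in[0,1)^b$, and let $x_\circ=(0,7/8)$. Fix a smooth function $\varphi:\mathbb R^b\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^b$ and is supported inside $(-\frac12,\frac12)^b$. For a cube $Q\subseteq[0,1)^b$, let $u_Q$ be its center. Its *core* is the concentric cube of half the side.

### C.1 The statistical limit

For dyadic $h$, give each dyadic cube $Q\subseteq[0,1)^b$ of side $h$ an independent uniform sign $\sigma_Q$, and let
$$
f(u,v)=v-\tfrac12+ch^\beta\sum_Q\sigma_Q\,\varphi\Big(\frac{u-u_Q}h\Big). \tag{8}
$$
Put mass $h^{\alpha\beta+b}/2$ at each *atom* $(u_Q,\frac12)$, whose label is $\sigma_Q$. Put the remaining mass at $x_\circ$.

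For small $c$, the scorer has bounded Hölder norm and its zero set is a $1$-Lipschitz graph. The atoms have total mass $h^{\alpha\beta}/2$ and satisfy $|f|=ch^\beta$. Thus Assumption 2.1 holds for large $L$.

Take $h_*/2<h\le h_*$. Each atom has mass at most $1/(2n)$, so it is absent from $\mathcal S$ with probability at least $1/2$. An absent atom is misclassified with probability $1/2$. Therefore
$$
\mathcal E(n,k,p,q)\gtrsim h_*^{\alpha\beta}. \tag{9}
$$

### C.2 Distributions with hidden slopes

It remains to prove
$$
\mathcal E(n,k,p,q)\gtrsim\min\Big\{(p+q)^{-\alpha\beta/b},\ \big(n^\alpha k^bp^{\alpha(\beta-1)}\big)^{-1/(\alpha+b)}\Big\}. \tag{10}
$$
We will show that, with constant probability, *every* pair $(\theta,\omega)$ has at least this error. Only the store enters this argument, and the bound grows when $n$ is replaced by $n_0$. We may therefore assume $n_0=n$.

**Constants and scales.** Set
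$$
\eta=200^{-40},\quad T=\frac{2b+2}\eta,\quad\kappa=\min\{\eta^{\alpha-1},(2b+2)^{\alpha-1}\},\quad K=\max\Big\{\frac4\eta,\Big(\frac8{\eta\kappa}\Big)^{1/\alpha}\Big\}.
$$
The constant $C_1$ below is large. The constants $c_1,c_2,c_3$ are small and are chosen in that order, with $c_3\le c_1$.

Let $H$ be the largest dyadic number with $M:=H^{-b}\ge p$. The *blocks* are the $M$ dyadic cubes of side $H$ in $[0,1)^b$, with centers $u_1,\dots,u_M$.

Let $h$ be the largest dyadic number with $h\le H/4$ and $h^{-b}\ge C_1(p+q)$. The *tiles* are the $(2h)^{-b}$ dyadic cubes of side $h$ that make up the cores of the blocks. Define $\Lambda$ and $\varepsilon$ by
$$
\Lambda=c_1H^{\beta-1},\qquad\Lambda\varepsilon=c_3\min\Big\{h^\beta,\ \Big(\frac{\Lambda^b}{nk^{b/\alpha}}\Big)^{1/(\alpha+b)}\Big\}. \tag{11}
$$
Then $\varepsilon\le H/4$.

**The prior.** Independently and uniformly, draw an offset $t_j\in[-TH,TH]$ and a slope $s_j\in[0,1]^b$ for each block $j$, and a sign $\sigma_Q$ for each tile $Q$. Let
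$$
f(u,v)=v-\tfrac12-\Lambda\sum_j\varphi\Big(\frac{u-u_j}H\Big)\big(t_j+s_j\cdot(u-u_j)\big)+2\Lambda\varepsilon\sum_Q\sigma_Q\,\varphi\Big(\frac{u-u_Q}h\Big).
$$
From now on we use the coordinates $(u,z)$, where $z=(v-\frac12)/\Lambda$. For $u$ in the core of block $j$, put
$$
\zeta(x)=z-t_j-s_j\cdot(u-u_j).
$$
The marginal $\mu$ has three parts. Densities are taken in $(u,z)$.

- The *hard set* $A_j$ consists of the points with $|\zeta|\le\varepsilon$ and $u$ in the core of a tile of block $j$. The density is $c_2\Lambda^\alpha\varepsilon^{\alpha-1}$. Here the label is the sign of the tile, and $|f|\ge\Lambda\varepsilon$.
- The *easy set* of block $j$ consists of the points with $4\varepsilon\le|\zeta|\le(b+1)H$ and $u$ in the core of the block. The density is $c_2\Lambda^\alpha|\zeta|^{\alpha-1}$. Here the label is $\operatorname{sign}\zeta$, and $|f|\ge\Lambda|\zeta|/2$.
- The remaining mass is at $x_\circ$, where $f=3/8$.

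For small $c_1$, the hard and easy sets lie in $\{|v-\frac12|\le\frac14\}$. For small $c_2$, their total mass is at most $1/100$. The hard sets have total mass
$$
m_0=2\cdot4^{-b}c_2(\Lambda\varepsilon)^\alpha,
$$
shared equally among the tiles. By (11), $m_0$ has the order of the right side of (10). Note that $\mu$ does not depend on the signs.

We check Assumption 2.1. Each sum in $f$ consists of smooth bumps with disjoint supports. In the first, the bumps have width $H$ and height $O(c_1TH^\beta)$. In the second, they have width $h$ and height at most $2c_3h^\beta$. For small $c_1$ and $c_3$, the Hölder norm of $f$ is therefore bounded and its zero set is a $1$-Lipschitz graph. This gives the first and third conditions. For the second,
$$
\mu\{|f|\le t\}\le m_0\mathbf 1\{\Lambda\varepsilon\le t\}+\tfrac{2c_2}\alpha(2t)^\alpha+\mathbf 1\{t\ge\tfrac38\}\le L_0t^\alpha.
$$

### C.3 A direct product lemma for retrieval

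Call the stored inputs other than $x_\circ$ *keys*. By Fact A.2, the ordered list of keys is within total variation distance $1/100$ of a Poisson process with intensity $n\mu$ on $\mathcal X\setminus\{x_\circ\}$, ordered by independent uniform time stamps. In this subsection we use the Poisson model.

Fix $\theta$, and rank the keys by $\rho_\theta(x,\cdot)$, breaking ties by time stamp. For $J\subseteq[M]$, call $x$ *$J$-blind* if none of its top $k$ keys lies in $A_J:=\bigcup_{j\in J}A_j$.

**Lemma C.1.** *Fix $\theta$. Given the offsets and slopes, draw one query $a_j$ from $\mu(\cdot\mid A_j)$ for each block, independently of each other and of the keys. With probability at least $1-4\cdot100^{-M}$ over the offsets, slopes, keys and queries, there is $J\subseteq[M]$ with $|J|\ge M/2$ such that $a_j$ is $J$-blind for every $j\in J$.*

**Proof.** We repeatedly use the bound
$$
\mathbb P\big(\mathrm{Bin}(M,\sqrt\eta)\ge M/20\big)\le2^M\eta^{M/40}=100^{-M}. \tag{12}
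$$

*Step 1: Exceptional blocks.* Write $a_j=(U_j,Z_j)$ and $\xi_j=\zeta(a_j)$, and put $r=Kk^{1/\alpha}\varepsilon$. Call block $j$ *extreme* if $|Z_j|>(T-b-1)H$. Call it *crowded* if $A_j$ contains a key with $\|u-U_j\|_\infty<r$.

Since $|Z_j-t_j|\le(b+1)H$, a block is extreme with probability at most $(2b+2)/T=\eta$. By (11), it is crowded with probability at most
$$
2c_2n(\Lambda\varepsilon)^\alpha(2r)^b\le2c_2(2K)^bc_3^{\alpha+b}\le\eta,
$$
provided that $c_3$ is small. Different blocks are independent. By (12), each of the two kinds includes at most $M/10$ blocks, except with total probability $2\cdot100^{-M}$.

*Step 2: The queries do not reveal the slopes.* Condition on all the queries. The variables $t_j,s_j,U_j,\xi_j$ were independent and uniform, and
$$
t_j=Z_j-s_j\cdot(U_j-u_j)-\xi_j.
$$
In a non-extreme block, every value of $(s_j,\xi_j)$ gives an admissible $t_j$. Hence the pairs $w_j=(s_j,\xi_j)$ of the non-extreme blocks are conditionally independent and uniform on $W=[0,1]^b\times[-\varepsilon,\varepsilon]$.

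For $x=(u,z)$ over the core of such a block, let $R(x)=\|u-U_j\|_\infty$. We have
$$
\zeta(x)=z-Z_j-s_j\cdot(u-U_j)+\xi_j.
$$
Varying the coordinate of $s_j$ at which $R(x)$ is attained shows that, for fixed $x$ and every $\lambda>0$,
$$
\mathbb P_{w_j}\big(|\zeta(x)|\le\lambda\big)\le2\lambda/R(x). \tag{13}
$$

*Step 3: Generating the keys from proposals.* For each non-extreme block, define the cone
$$
\Gamma_j=\{x:\ u\text{ is in the core of block }j,\ R(x)\ge r,\ |z-Z_j|\le(b+1)R(x)\}.
$$
Recall that $r\ge4\varepsilon/\eta$ and $R\le H/2$. The following statements therefore hold for every value of $w_j$.

- Every point of $A_j$ with $R\ge r$ lies in $\Gamma_j$.
- On $\Gamma_j$ we have $|\zeta|\le(2b+2)R\le(b+1)H$.
- A point of $\Gamma_j$ with $|\zeta|\ge\eta R$ lies in the easy set and satisfies $|\zeta|^{\alpha-1}\ge\kappa R^{\alpha-1}$.

Independently of the $w_j$, draw a time-stamped Poisson process of *proposals* on the cones, with intensity $nc_2\Lambda^\alpha(\varepsilon^{\alpha-1}+\kappa R^{\alpha-1})$. Independently color each proposal blue with probability
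$$
\pi(x)=\frac{\kappa R(x)^{\alpha-1}}{\varepsilon^{\alpha-1}+\kappa R(x)^{\alpha-1}},
$$
and red otherwise. Accept a red proposal if it lies in a hard set. Accept a blue proposal if $|\zeta|\ge\eta R$.

Given the $w_j$, the accepted proposals form a Poisson process. Its intensity is at most that of the keys, with equality on each $A_j\cap\Gamma_j$. We can thus generate the keys by adding an independent Poisson process with the remaining intensity. In this coupling, every accepted proposal is a key. If block $j$ is neither extreme nor crowded, every key in $A_j$ is a red proposal.

*Step 4: Scanning the rankings.* All blocks start open. For $i=1,\dots,M$ in turn, scan the proposals in the order in which $a_i$ ranks them. Skip those in closed blocks and *visit* the others. End the scan after $2k$ visits to blue proposals, or when the list is exhausted. Close block $j$ as soon as one of the following occurs:

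- a visited red proposal in it has $|\zeta|\le\varepsilon$;
- more than $k/10$ visits have been made to rejected blue proposals in it, counting repetitions across scans.

At any time, let $W_j\subseteq W$ be the set of values of $w_j$ for which the visits made so far to block $j$ would meet one of these conditions. Write $|W_j|$ for its normalized volume. (For extreme blocks, which have no proposals, $W_j$ is empty.) The set $W_j$ only grows, and block $j$ closes exactly when $w_j\in W_j$.

By (13), a given blue proposal is rejected for at most a fraction $2\eta$ of the values of $w_j$. There are at most $2kM$ blue visits in all. A union bound for the first condition and Markov's inequality for the second give, at the end of the scans,
$$
\sum_j|W_j|\le\sum_{x\text{ red and visited}}\frac{2\varepsilon}{R(x)}+40\eta M, \tag{14}
$$
where the sum on the right runs over distinct proposals.

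*Step 5: The red proposals contribute little.* Put $\gamma(x)=2\varepsilon/(\eta R(x))\le1$. By the choices of $r$ and $K$,
$$
(1-\pi(x))\gamma(x)=\frac2{\eta\kappa}\Big(\frac\varepsilon{R(x)}\Big)^\alpha\pi(x)\le\frac{\pi(x)}{4k}.
$$
Condition on the $w_j$ and on the locations and time stamps of the proposals. Reveal each color at the first visit to its proposal. Give the proposal the value $\gamma(x)$ if it is red and $-1/k$ if it is blue. The new color is independent of the past, and
$$
(1-\pi)e^{\gamma}+\pi e^{-1/k}\le1+2(1-\pi)\gamma-\frac\pi{2k}\le1.
$$
So the exponential of the running total is a supermartingale. Except with probability $e^{-5M}\le100^{-M}$, the final total is at most $5M$. The blue values sum to at least $-2M$, so the red values then sum to at most $7M$. By (14),
$$
\sum_j|W_j|\le47\eta M. \tag{15}
$$

*Step 6: Few blocks close.* Now condition instead on the proposals, including their colors. The scans depend on the $w_j$ only through the tests $w_j\in W_j$. Given the history of these tests, the $w_j$ of the open non-extreme blocks are independent and uniform on $W\setminus W_j$. A visit that increases $|W_j|$ from $a$ to $a'$ therefore closes the block with probability $(a'-a)/(1-a)$.

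The scans would have the same law if we drew independent uniform thresholds in $[0,1]$, and closed each block when $|W_j|$ reached its threshold. Hence the number of blocks that close with $|W_j|\le\sqrt\eta$ is stochastically dominated by $\mathrm{Bin}(M,\sqrt\eta)$. By (12), it is at most $M/20$ except with probability $100^{-M}$.

By (15), at most $47\sqrt\eta\,M\le M/20$ other blocks close. Thus at most $M/10$ blocks close in all.

*Step 7: Choosing $J$.* Say that a scan *fails* if more than $k$ of the blue proposals it visits are rejected. An open block receives at most $k/10$ visits to rejected blue proposals, and a closed block at most $k/10+1$. So there are at most $(k+1)M/10$ such visits, and at most $M/5$ scans fail.

Let $J$ consist of the indices $j$ such that block $j$ is not extreme, crowded or closed, and scan $j$ does not fail. Outside events of total probability $4\cdot100^{-M}$, we have $|J|\ge M-3M/10-M/5=M/2$.

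Suppose that $i,j\in J$ and that one of the top $k$ keys of $a_i$ is a point $x\in A_j$. Then $x$ is a red proposal. Scan $i$ either exhausted its list or visited at least $k$ accepted blue proposals, all of which are keys. Fewer than $k$ keys precede $x$, so in both cases the scan reached $x$. Since block $j$ was open, the scan visited $x$, which closes block $j$. This contradicts $j\in J$. ∎

### C.4 Proof of Theorem 4.1

**A blind set for every retriever.** Fix $\theta$. Given the offsets, slopes and keys, consider the conditional probability that the set $J$ of Lem. C.1 exists. By Markov's inequality, it is at least $1/2$ except with probability $8\cdot100^{-M}$.

Take a union bound over the $2^p\le2^M$ values of $\theta$, and return from the Poisson model to the actual store. With probability at least $1-8/50-1/100>3/4$, the conditional probability is at least $1/2$ for every $\theta$. Fix offsets, slopes and stored inputs for which this holds. The signs are still independent and uniform.

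There are at most $2^M$ sets $J$. So for each $\theta$, some *fixed* $J$ with $|J|\ge M/2$ satisfies the conclusion of Lem. C.1 with conditional probability at least $2^{-M-1}$. The queries are conditionally independent, so this probability equals $\prod_{j\in J}e_j$, where $e_j$ is the fraction of $A_j$ that is $J$-blind. By the AM–GM inequality,
$$
\frac1{|J|}\sum_{j\in J}e_j\ge2^{-(M+1)/|J|}\ge\frac1{16}.
$$
Thus the set $B_\theta$ of $J$-blind points in $A_J$ has $\mu(B_\theta)\ge m_0/32$.

**Every reader errs on the blind set.** Fix $(\theta,\omega)$, and condition on the signs of the tiles in blocks outside $J$. A query in $B_\theta$ retrieves only copies of $x_\circ$, easy points, and hard points outside $A_J$. All their labels are now determined, and so is the prediction.

The error on $B_\theta$ is therefore a sum of independent variables, one for each tile in the blocks of $J$. There are at most $(2h)^{-b}$ of them, and each lies in $[0,m_0(2h)^b]$. Their total mean is $\mu(B_\theta)/2\ge m_0/64$. By Hoeffding's inequality, the error is below $m_0/128$ with probability at most
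$$
\exp\big(-2(2h)^{-b}/128^2\big)\le2^{-p-q}/4,
$$
provided that $C_1$ is large. Take a union bound over $(\theta,\omega)$. With overall probability at least $1/2$, every pair has error at least $m_0/128$. This proves (10).

**Combining the bounds.** If $p\le p_*$, then
$$
p^{-\alpha\beta/b}\ge\big(n^\alpha p^{\alpha(\beta-1)}\big)^{-1/(\alpha+b)},
$$
because this inequality rearranges to $p^{(\alpha\beta+b)/b}\le n$. So $p+q$ may be replaced by $q$ in (10), at the cost of a constant. If $p>p_*$, the retrieval term in (1) is at most $h_*^{\alpha\beta}$. In both cases, (9) and (10) give $\mathcal E\gtrsim\Psi$. The reverse inequality is Thm. 3.4. ∎

## D Proofs for Section 5

### D.1 Lower bound in Theorem 5.1

The noisy class contains $\mathcal D$, which gives the term $\Psi$.

For the second term, use the atoms of (8) with $h^{-b}\asymp2^k(p+q)$ and a large implied constant. Independently replace each observed label of an atom, with probability $1/2$, by a fair coin. The noise rate is $1/4$.

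Copies of an atom have equal dissimilarities, so only its first $k$ copies in the store can ever be retrieved. Call the atom *hidden* if all of these labels were replaced. Given the inputs, atoms are hidden independently, each with probability at least $2^{-k}$. By the Chernoff bound, with probability at least $3/4$ the number $N$ of hidden atoms is at least $2^{-k-1}h^{-b}$. This is a large multiple of $p+q$.

Condition on the inputs, the replacements, the coins, and the signs of the atoms that are not hidden. Each pair $(\theta,\omega)$ now makes fixed predictions, while the hidden signs remain independent and uniform. The pair misclassifies fewer than $N/4$ hidden atoms with probability at most $e^{-N/8}$. By a union bound, with overall probability at least $1/2$, every pair has error
$$
\gtrsim2^{-k}h^{\alpha\beta}\asymp2^{-k(1+\alpha\beta/b)}(p+q)^{-\alpha\beta/b}.\qquad∎
$$

### D.2 Upper bound in Theorem 5.1

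We keep the retriever (2) and change the reader. Let $m=\lceil8\log n\rceil\le k$. Fix $\lambda\asymp\log n$ large enough that (5) holds for $\mathcal F^{\rm loc}$ with $\delta=1/n$, for each sample size $j\le n$.

Given $x$, let $y_0$ be the majority label among the first $m$ retrieved examples. Let $F$ be the ERM over $\mathcal F^{\rm loc}$ on the $j$ retrieved examples that lie in the bucket of $x$. Predict $F(x)$ if the constant $y_0$ makes more than $\lambda$ additional mistakes, compared with $F$, on those $j$ examples. Otherwise predict $y_0$. Below, (5) is applied to the distribution conditioned on the bucket.

Suppose that $x$ lies outside the central buckets and is $m$-safe. By Hoeffding's inequality, $y_0=y^*(x)$ except with probability $e^{-m/8}\le1/n$. The function $y^*$ is almost everywhere constant on the bucket. So when $y_0=y^*(x)$ and (5) holds, we have $\Delta(y_0)=0$ and $\Delta(F)\ge-\lambda$, and the reader predicts $y_0$. By (7), queries outside the central buckets contribute $\lesssim h^{-b}(\log n)/n_0$ to the error.

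In a central bucket $B$, all queries retrieve the same list. The reader applies to them one member of $\mathcal F^{\rm loc}$, whose number of mistakes is within $\lambda$ of the minimum. When $j=\min\{k,N_B\}\ge1$, inequality (5) bounds its conditional error by $5\nu_B+12\lambda/j$, except with probability $1/n$.

Summing over buckets as in Appendix B.2 gives (3) with an extra factor $O(\log n)$. Since (6) holds under label noise, the argument of Appendix B.4 applies unchanged and gives $\mathcal E^{\rm noisy}\lesssim\Psi\log n$. ∎
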